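# On the Small-Time Global Controllability of a Generic Rolling Ball Robot Actuated by a Single Internal Point Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball that rolls without slipping on a horizontal plane and carries point masses on internal rails is considered. The model is that of Putkaradze and Rogers, with no external force and no bounds on the accelerations of the masses or on the contact force. It is proved that, outside a closed null set of designs, a single mass steers the ball exactly from any position, orientation, and velocity to any other in any prescribed time, however short. For these designs, the fixed-time optimal control problem has a minimizer for all boundary data. For a dense set of final data, every minimizer solves the controlled equations of motion.

***Keywords:*** controllability, optimal control, nonholonomic mechanics, rolling ball robots

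## 1 Introduction

### 1.1 Motivation and Methodology

Rollbot is a ball, 24 cm across, that finds its way between waypoints although it contains only one motor [5]. Its successor has been driven through 468 m of corridors [6]. Such machines raise a basic question. If one mass slides along one rail inside a ball, which maneuvers are possible?

The same question underlies the work of Putkaradze and Rogers [1]. They prescribe initial and final positions and velocities for a ball with masses on rails, and they derive the boundary value problem that Pontryagin's principle associates with an optimal maneuver. They leave open whether any control meets the prescribed conditions, whether a minimizer exists, and whether the boundary value problem has a solution.

This paper addresses these questions by first removing gravity, which is negligible in very fast maneuvers. The weightless ball with its masses locked has a first integral $F$ that does not depend on its speed. Moving one mass can raise $F$ until the ball rolls about its axis of greatest inertia, in one of two senses. Rolling about the intermediate axis connects the two senses, and time reversal then connects any two states. Gravity is restored by a degree argument.

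### 1.2 Background

The equations of motion and the contact force are derived in [2, 3], and optimal maneuvers are computed numerically in [4]. Controllability results for rolling balls have relied on several actuators. Reference [7] treats rotors and sliders, [8] treats a balanced ball with three rotors, [9] treats a pendulum and yoke, and [10] treats the kinematic model of a ball driven by wheels. Steering with one actuator is demonstrated experimentally in [5, 6, 11].

Two standard methods are unavailable here. Small-time local controllability tests are obstructed for mechanical systems with a single input [12]. Recurrence of the uncontrolled motion also fails, since an unbalanced ball can have attractors [13].

Several known ideas are used below:

- Rapid vibration of a moving constraint produces one-sided impulses [14, 15].
- The integral $F$ is known for the weightless unbalanced ball [16].
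- Using a first integral to steer is the method of Jurdjevic and Quinn [17].
- Linearization along a nontrivial closed motion, followed by rescaling of time, is in the spirit of Coron's return method [18].
- Normality of minimizers is deduced from proximal subgradients as in [19].

### 1.3 Contributions and Outline

The main result, Theorem 1, is exact controllability between arbitrary states in arbitrary time for almost every design. With one mass, this is control of a ten-dimensional state by one scalar input. The hypothesis involves the rail only through one point and its tangent, so the rail may be straight or curved. Theorem 6 deduces existence of optimal maneuvers, solvability of the boundary value problem of [1] for a dense set of final data, and arbitrarily accurate tracking in mean square. As in [1], the contact force is unconstrained; Remark 7 discusses this restriction.

Section 2 presents the model and Theorem 1. Section 3 proves controllability, first without gravity and then with it. Section 4 treats optimal control, and Section 5 lists open questions. Appendices A and B prove the generic properties on which Section 3 rests.

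## 2 Uncontrolled Equations of Motion

### 2.1 Equations of Motion for the Heavy Ball

**Physical assumptions and notation.** The ball has radius $r$. Its static structure has mass $m_0$, positive definite inertia tensor $\mathbb I$, and center of mass $\zeta_0$. For $1\le i\le n$, a mass $m_i>0$ is located at $\zeta_i(\theta_i)$, where $\theta_i\in\mathbb R$ and $\zeta_i$ is smooth. These vectors are measured in the body frame from the geometric center (GC), and $|\zeta_i|<r$. The gravitational acceleration is $g>0$, and no external force acts.

Let $\Lambda\in SO(3)$ be the orientation, $\Omega$ the body angular velocity, and $z\in\mathbb R^2$ the position of the GC. Put
$$\Gamma=\Lambda^{-1}\mathbf e_3,\qquad \sigma=r\Gamma,\qquad s_i=\sigma+\zeta_i .$$
The state is $x=(\theta,\dot\theta,\Lambda,\Omega,z)$ and the control is $u=\ddot\theta$. By [1, Section 2.1],
$$\mathbb I\dot\Omega+\Omega\times\mathbb I\Omega+\sum_{i=0}^n m_is_i\times\Big\{g\Gamma+\dot\Omega\times s_i+\Omega\times(\Omega\times\zeta_i+2\dot\theta_i\zeta_i')+\dot\theta_i^2\zeta_i''+\ddot\theta_i\zeta_i'\Big\}=0,\tag{2.1}$$
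together with $\dot\Lambda=\Lambda\widehat\Omega$ and $\dot z=(\Lambda\Omega\times r\mathbf e_3)_{12}$.

**Momentum form.** Let $M$ be the total mass. Let $\rho(\theta)$ be the center of mass of the whole system and $I(\theta)$ its inertia tensor about that center. With $s=\sigma+\rho$, the inertia tensor about the contact point is
$$J=I+M\big(|s|^2\,\mathrm{Id}-ss^{\mathsf T}\big).$$
The angular momentum about the contact point and the linear momentum are
$$K=J\Omega+\sum_{i=1}^n m_i\dot\theta_i\,s_i\times\zeta_i',\qquad P=M\Omega\times s+\sum_{i=1}^n m_i\dot\theta_i\zeta_i' .$$
The velocity of $m_i$ is $v_i=\Omega\times s_i+\dot\theta_i\zeta_i'$, and $\dot s_i+\Omega\times s_i=v_i+\dot\sigma$. Hence (2.1) is equivalent to
$$\dot K=K\times\Omega+\dot\sigma\times P+Mg\,\Gamma\times\rho,\qquad \dot\sigma=\sigma\times\Omega .\tag{2.2}$$

Write $q=(\Lambda,z)$. The equations for $(q,K)$ contain $\theta$ and $\dot\theta$ but not $\ddot\theta$. The quantity $E=\frac12K\cdot J^{-1}K$ is conserved when $\dot\theta=0$ and $g=0$, so the terms of $\dot E$ that are cubic in $K$ cancel. Thus $|\dot E|\le C(1+E)$ while $\theta$ and $\dot\theta$ are bounded, and solutions do not blow up.

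**Design data.** Fix a position $\theta^*$ of the masses. The *design data* at $\theta^*$ are
$$(M,I,\rho,\zeta,\tau),\qquad \zeta=\zeta_1(\theta_1^*),\quad \tau=\zeta_1'(\theta_1^*),$$
with $I$ and $\rho$ evaluated at $\theta^*$. They range in the open set $\mathcal D$ defined by $M>0$, $I>0$, $|\rho|<r$, $|\zeta|<r$, and $\tau\ne0$. When $m_1$ and the other masses and rails are held fixed, the map from $(m_0,\mathbb I,\zeta_0,\zeta,\tau)$ to the design data is a diffeomorphism onto an open set. Null sets of data therefore correspond to null sets of physical designs.

**Theorem 1.** *There is a closed set $\mathcal E\subset\mathcal D$ of Lebesgue measure zero with the following property. Let $n\ge1$, and suppose that the design data at some $\theta^*$ lie outside $\mathcal E$. Then for all times $a<b$ and all states $x_a,x_b$, a smooth control steers the ball from $x(a)=x_a$ to $x(b)=x_b$.*

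*If $\theta=\theta^*$ and $\dot\theta=0$ in both states, then only $m_1$ needs to move, and $\theta_1$ can be confined to any neighborhood of $\theta_1^*$.*

Some exceptional set is unavoidable, because the rolling disk of [1, Section 2.2] can never leave its plane.

### 2.2 Motion of the Weightless Locked Ball

A motion is *locked* if $\theta\equiv\theta^*$, and *weightless* if $g=0$. For a weightless locked motion, $K=J\Omega$ and $\Omega\cdot\dot\sigma=0$, so (2.2) becomes
$$\dot K=K\times\Omega+M(s\cdot\dot\sigma)\,\Omega,\qquad\dot\sigma=\sigma\times\Omega .\tag{2.3}$$

**The first integral.** For $K\ne0$ put $D=|K|^2/(2E)$. By (2.3), $\dot D=2Ms\cdot\dot\sigma$, so $F=D-M|s|^2$ is conserved. In terms of the unit vector $e=J^{-1/2}K/\sqrt{2E}$,
$$F=e\cdot Ie-M(s\cdot e)^2 .\tag{2.4}$$
Let $\mathcal X\cong S^2\times S^2$ be the space of pairs $(\Gamma,K)$ with $K\neq0$, modulo positive scaling of $K$. It has coordinates $(\Gamma,e)$. Both $F$ and the orbits of (2.3) descend to $\mathcal X$.

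**Standing assumptions.** The following conditions on $\pi=(M,I,\rho)$ are assumed from now on.

- **(G1)** $I$ has eigenvalues $I_1<I_2<I_3$, and $\rho$ lies on none of its principal axes $\mathbf E_1,\mathbf E_2,\mathbf E_3$.
- **(G2)** For no $\Gamma$ is $J(\Gamma)$ axisymmetric about $\Gamma$, and only finitely many $\Gamma$ are eigenvectors of $J(\Gamma)$.

For fixed $\Gamma$, the two properties in (G2) impose four and two independent affine conditions on $I$, respectively. Since $\Gamma$ has two degrees of freedom, (G1) and (G2) hold outside a semialgebraic null set.

**Special motions.** The six circles
$$Z^j_\pm=\{e=\pm\mathbf E_j,\ s\cdot\mathbf E_j=0\}\subset\mathcal X$$
are periodic orbits. On each, the ball rotates about $\mathbf E_j$, which is fixed in space and not vertical, with $|\Omega|^2=2E/D$. One period restores $\Lambda$ and $K$ and translates the GC by a nonzero vector.

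A *steady spin* is a point of $\mathcal X$ at which $K$ and $J\Gamma$ are both parallel to $\Gamma$. The ball then turns uniformly about the vertical through its GC. Steady spins exist, because the vector field $\Gamma\times J^{-1}\Gamma$ on $S^2$ has a zero.

**Lemma 2.** *(a) Every local maximum of $F$ on $\mathcal X$ lies on $Z^3_+\cup Z^3_-$.*

*(b) If $y=\sqrt D\,\Omega$ is constant along a solution of (2.3) with $K\neq0$, then the solution is a steady spin or lies on some $Z^j_\pm$.*

*Proof.* (a) Since $|\rho|<r$, the function $\Gamma\mapsto(r\Gamma\cdot e+\rho\cdot e)^2$ has no local minimum with a nonzero value. So $s\cdot e=0$ at a local maximum of (2.4). Every small change of $e$ can be accompanied by a small change of $\Gamma$ that keeps $s\cdot e=0$. Hence $e$ is a local maximum of $e\cdot Ie$, and $e=\pm\mathbf E_3$.

(b) Differentiating $K\cdot y=2E\sqrt D$ gives $\dot D(|y|^2-2E)=0$. The equality $|y|^2=2E$ says that $|K||\Omega|=K\cdot\Omega$. So either $K=D\Omega$ or $D$ is constant.

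If $K=D\Omega$, then $(I-F)y=M(s\cdot y)s$, and $s\cdot y$ is constant. If this constant is zero, $y$ is a principal axis and the solution lies on some $Z^j_\pm$. Otherwise $s$ is constant and the solution is a steady spin.

If $D$ is constant, then $\Omega$ is constant and $\dot K=K\times\Omega$. When $\dot\sigma=0$, this gives $K\times\Omega=0$, which is the previous case. Otherwise $\sigma$ describes a circle about $\Omega$ on which $\rho\cdot\sigma$ is constant, so $\rho\times\Omega=0$. Substituting $K=J\Omega$ into $\dot K=K\times\Omega$ gives $I\Omega\times\Omega=M(s\cdot\Omega)\rho\times\Omega=0$. This contradicts (G1). ∎

## 3 Controllability

### 3.1 Controllability of the Weightless Ball

In this subsection $g=0$ and only the first mass moves. Write $m=m_1$ and $w=\dot\theta_1$.

**Kicks.** At $\theta^*$, the coefficients of $w$ in $\Omega$ and $P$, for fixed $K$, are
$$\Omega_1=-mJ^{-1}\big((\sigma+\zeta)\times\tau\big),\qquad P_1=M\Omega_1\times s+m\tau .$$
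Hence the coefficient of $w^2$ in $\dot K$ is
$$B(\Gamma)=(\sigma\times\Omega_1)\times P_1 .$$
A *kick* of size $\lambda\ge0$ is the map $(q,K)\mapsto(q,K+\lambda B(\Gamma))$.

Kicks are limits of actual motions. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi'^2=1$, and on $[0,\epsilon]$ put
$$\theta_1=\theta_1^*+\sqrt{\lambda\epsilon}\,\varphi(t/\epsilon).\tag{3.1}$$
Then $\int w^2dt=\lambda$, while $\int|w|\,dt$ and $\theta_1-\theta_1^*$ are $O(\sqrt\epsilon)$. By Gronwall's inequality, the resulting map of $(q,K)$ tends to the kick as $\epsilon\to0$, uniformly for bounded $K$ and $\lambda$.

**Programs.** Fix a neighborhood of $\theta_1^*$. A *program* is a finite sequence of kicks and smooth motions of $\theta_1$. Each motion stays in this neighborhood and equals $\theta_1^*$ near both of its ends. Programs have three properties.

1. A program acts on $(q,K)$ by a diffeomorphism that commutes with the Euclidean motions $SE(2)$ of the plane. It also induces a diffeomorphism of the variables $(\Gamma,K)$.
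2. A program can be rescaled. Dividing its durations by $\lambda>0$ and multiplying its kick sizes by $\lambda$ multiplies the initial and final $K$ by $\lambda$, with the same path of $q$.
3. A program can be reversed. If it takes $(q,K)$ to $(q',K')$, its reversal takes $(q',-K')$ to $(q,-K)$.

For $p,p'\in\mathcal X$, write $p\to p'$ if a program takes a representative of $p$ to a representative of $p'$. This relation is transitive by property 2. The reversal $K\mapsto-K$ interchanges $Z^j_+$ and $Z^j_-$.

**Variation of $F$.** Along a solution of (2.3), define
$$G=\big(D\dot\Omega+\tfrac12\dot D\,\Omega\big)\times(\sigma+\zeta)+D\,\Omega\times(\Omega\times\zeta)+(K\cdot\sigma)\Omega .\tag{3.2}$$
Subappendix A.1 shows that, for compactly supported $\varphi$, the motion $\theta_1=\theta_1^*+\epsilon\varphi(t)$ changes $F$ by
$$\epsilon\,\frac mE\int\varphi\;\tau\cdot\dot G\,dt+O(\epsilon^2).\tag{3.3}$$
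Call a solution of (2.3) with $K\ne0$ *singular* if $\tau\cdot G$ is constant along it.

**Lemma 3.** *Outside a closed null set $\mathcal E\subset\mathcal D$, conditions (G1) and (G2) hold, and the following statements hold for all $m>0$.*

*(a) For each $p\in Z^j_\pm$ there is a smooth family of programs whose central member follows $Z^j_\pm$ from $p$ back to $p$, and whose endpoint map into $\mathcal X$ is a submersion at that member.*

*(b) Every steady spin can be steered by programs to all points of a neighborhood of itself in $\mathcal X$.*

*(c) The vector $B(\Gamma(t))$ does not vanish identically along any locked motion with $g>0$.*

*(d) The forward orbit closure of every singular solution contains a solution along which $y$ is constant.*

Parts (a)–(c) are proved in Appendix A and part (d) in Appendix B. The design data are assumed to lie outside $\mathcal E$ for the rest of the paper.

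**Proposition 4.** *For all $p,p'\in\mathcal X$, $p\to p'$.*

*Proof.* Let $\mathcal R$ be the closure of the set reachable from $p$. It is compact, and by continuity it contains every point reachable from one of its points.

By (2.4), $F>I_2$ implies $e\cdot\mathbf E_3\ne0$. The open sets
$$\mathcal U_\pm=\{F>I_2,\ \pm e\cdot\mathbf E_3>0\}$$
are therefore invariant under (2.3), and $\mathcal U_\pm\cap\{F\ge c\}$ is compact for each $c>I_2$.

Let $\mathcal O$ be one of $\mathcal X,\mathcal U_+,\mathcal U_-$, with $p\in\mathcal O$. Then $F$ attains its maximum on $\mathcal R\cap\mathcal O$, and the set of maximizers is compact and forward invariant. By (3.3), the solution through a maximizer is singular. By Lemmas 3(d) and 2(b), some maximizer is a steady spin or lies on some $Z^j_\pm$. By Lemma 3(a, b), this maximizer is an interior point of $\mathcal R$. It is thus a local maximum of $F$ on $\mathcal X$, and Lemma 2(a) places it on $Z^3_+\cup Z^3_-$.

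By Lemma 3(a) and reversal, all points near $Z^3_\pm$ can be steered onto $Z^3_\pm$. Consequently, every point reaches $Z^3_+$ or $Z^3_-$. Moreover, every point of $\mathcal U_+$ reaches $Z^3_+$, and every point of $\mathcal U_-$ reaches $Z^3_-$.

Now start at a point of $Z^2_\pm$ and tilt $e$ toward $\mathbf E_3$ or $-\mathbf E_3$, keeping $s\cdot e=0$. This produces arbitrarily close points of both $\mathcal U_+$ and $\mathcal U_-$. By Lemma 3(a), each of $Z^2_\pm$ therefore reaches both $Z^3_+$ and $Z^3_-$. By reversal, each of $Z^3_\pm$ reaches $Z^2_\pm$. So $Z^3_+$ and $Z^3_-$ reach each other.

Finally, $p$ reaches one of these two circles, and by reversal $p'$ is reached from one of them. ∎

**Proposition 5.** *Let $q,q'$ be configurations with $B(\Gamma)\neq0$ and $B(\Gamma')\neq0$. There is a smooth family of programs, with parameter $\xi$ in a closed ball of $\mathbb R^8$, whose endpoints starting from $(q,0)$ parameterize a neighborhood of $(q',0)$ diffeomorphically.*

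*Proof.* Use Proposition 4 to join the following three stages.

*Stage 1.* Apply a kick of size 1, steer to $Z^3_+$, and apply the family of Lemma 3(a). Rescale this whole stage by a parameter $\lambda$ near 1. Since $\lambda$ scales the final $K$, the endpoint map into the five-dimensional space of $(\Gamma,K)$ is a submersion.

*Stage 2.* Steer to a steady spin. A *step* is a fixed program that leads from this spin to $Z^3_+$ and back, and that displaces the GC by a nonzero vector. A step exists because inserting one more period on $Z^3_+$ changes the displacement. Perform $N$ steps, each rescaled to the current speed, and wait at the spin before, between, and after them.

The waiting times control the directions of the $N$ displacements and the final heading independently. They do not affect $(\Gamma,K)$. For large $N$, any prescribed element of $SE(2)$ is produced with the displacements not all parallel. At such a choice, the map from the waiting times to $SE(2)$ is a submersion.

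*Stage 3.* Steer to the point $(\Gamma',-B(\Gamma'))$ of $\mathcal X$, and apply the kick that cancels $K$.

Configurations with the same $\Gamma'$ form one orbit of $SE(2)$. The waiting times can therefore be chosen so that the program ends at $(q',0)$. By property 1, the parameters of Stage 1 give a submersion onto $(\Gamma,K)$, and those of Stage 2 span the remaining three directions. Restrict to a suitable eight-dimensional slice. ∎

### 3.2 Controllability of the Heavy Ball

**Splicing two locked motions.** Let $(q_1(t),K_1(t))$ and $(q_2(t),K_2(t))$ be locked motions with gravity. Suppose that $B\ne0$ on both at a time $t_1$. Apply Proposition 5 with $q=q_1(t_1)$ and $q'=q_2(t_1)$.

By Brouwer's degree, every continuous map that is uniformly close enough to the endpoint map of that proposition covers a fixed neighborhood of $(q',0)$. First replace the kicks by sufficiently fast vibrations (3.1). This gives smooth motions $\theta_\xi$ of the first mass, with durations $T(\xi)$ continuous in $\xi$. Their endpoint map is still close enough.

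Now follow the first locked motion until $t_1-\epsilon T(\xi)$, and then put
$$\theta_1(t)=\theta_\xi\big(T(\xi)+(t-t_1)/\epsilon\big),\qquad t_1-\epsilon T(\xi)\le t\le t_1 .$$
In the time $t/\epsilon$, the variables $(q,\epsilon K)$ obey the same equations with $g$ replaced by $\epsilon^2g$. Their initial value tends to $(q,0)$ uniformly in $\xi$. Their final value therefore converges uniformly to the weightless endpoint map.

The required final value $(q',\epsilon K_2(t_1))$ tends to $(q',0)$. For every small $\epsilon$ it is thus attained at some $\xi$, and the ball joins the second motion exactly at time $t_1$. The splice lasts $O(\epsilon)$, and $z$ remains bounded during it, uniformly in $\epsilon$.

**Proof of Theorem 1.** Choose $a<a'<b'<b$. Starting from $x_a$, move the masses smoothly to rest at $\theta^*$ before time $a'$, and then keep them locked. Do the same backward in time from $x_b$, so that the masses are locked before time $b'$.

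On $(a',b')$ both motions are analytic. By Lemma 3(c), there is a time $t_1\in(a',b')$ at which $B\neq0$ on both. Splice them at $t_1$. If the masses are already at rest at $\theta^*$ in $x_a$ and $x_b$, the splice is their only motion. ∎

## 4 Controlled Equations of Motion

**Optimal control problem.** Fix $a<b$ and $x(a)=x_a$. The performance index of [1, Section 3.2] is, up to a constant,
$$\mathcal J(u)=\int_a^bL\,dt,\qquad L=\frac\alpha2|z-z_{\mathrm d}(t)|^2+\frac\beta2|\dot z|^2+\sum_{i=1}^n\frac{\gamma_i}2u_i^2+V(z).$$
Assume that $\alpha,\beta\ge0$ and $\gamma_i>0$, that $z_{\mathrm d}$ is continuous, and that the obstacle potential $V\ge0$ is smooth. The final condition is $\Psi(x(b))=Y$, where
$$\Psi(x)=\big(\Pi(\Lambda\rho),\dot\theta,\Omega,z\big)$$
and $\Pi$ is a coordinate projection. Write the dynamics as $\dot x=f(x,u)$ and put $H=L+\lambda^{\mathsf T}f$. For fixed end times, the controlled equations of motion of [1] are
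$$\dot x=f,\quad\dot\lambda=-H_x^{\mathsf T},\quad H_u=0,\quad x(a)=x_a,\quad\Psi(x(b))=Y,\quad\lambda(b)=\Psi_x^{\mathsf T}\nu ,\tag{4.1}$$
where $\nu$ is a constant multiplier.

**Theorem 6.** *Assume the hypothesis of Theorem 1.*

*(a) For every $Y$ in the range of $\Psi$, the problem has a minimizer $u\in L^2$.*

*(b) For a dense set of such $Y$, every minimizer satisfies (4.1).*

*(c) If $\beta=0$ and $V=0$, the minimum of $\mathcal J$ tends to zero as all $\gamma_i\to0$.*

*Proof.* (a) Theorem 1 provides an admissible control. A minimizing sequence is bounded in $L^2$. Along a subsequence, $u$ converges weakly and $(\theta,\dot\theta)$ converges uniformly. By (2.2), the trajectories converge uniformly. The limit is admissible, and it is a minimizer by weak lower semicontinuity.

(b) The same compactness shows that the minimum value $\mathcal V(Y)$, set to $+\infty$ off the range of $\Psi$, is lower semicontinuous. A lower semicontinuous function on a Euclidean space has a proximal subgradient at a dense set of the points where it is finite [20, Chapter 1, Theorem 3.1]. At such a point $Y$ there are $\nu$ and $C$ such that
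$$\mathcal V(Y')\ge\mathcal V(Y)-\nu\cdot(Y'-Y)-C|Y'-Y|^2$$
for $Y'$ near $Y$. Every minimizer for $Y$ is then an unconstrained local minimizer of
$$\mathcal J(u)+\nu\cdot\Psi(x(b))+C|\Psi(x(b))-Y|^2 .$$
The vanishing of its first variation is (4.1).

(c) It suffices to find admissible controls that make $\int|z-z_{\mathrm d}|^2dt$ arbitrarily small. Lock the masses within a short time $h$ by
$$\theta=\theta^*+(\theta_a-\theta^*)\varphi_0\!\left(\tfrac{t-a}h\right)+h\dot\theta_a\varphi_1\!\left(\tfrac{t-a}h\right),$$
with suitable fixed smooth $\varphi_0,\varphi_1$ that vanish on $[1,\infty)$. Rescaling time by $h$ shows that $z$ is bounded on $[a,a+2h]$, uniformly in $h$. Choose $t_1\in(a+h,a+2h)$ at which $B\ne0$. Choose $t_N$ near $b$ in the same way, working backward from a state $x_b$ with $\Psi(x_b)=Y$.

Partition $[t_1,t_N]$ finely. On each piece, use a locked motion that starts from rest on $z_{\mathrm d}$, with a fixed orientation at which $B\ne0$. These motions keep $B\neq0$ and stay uniformly close to $z_{\mathrm d}$. Splice consecutive motions. The splices contribute $O(\epsilon)$ to the integral. ∎

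**Remark 7 (On the contact force).** Like [1], Theorems 1 and 6 do not require the normal force to be positive or the static friction to lie in the Coulomb cone. Under those constraints, with friction coefficient $\mu$, a rest-to-rest maneuver moves the center of mass horizontally by at most $\mu g(b-a)^2$. So Theorem 1 cannot hold in arbitrary time under the ball's own weight. A constant downward force at the GC, however, increases the normal force without changing the motion or the friction [3]. Each smooth maneuver constructed here satisfies both constraints when that force is large enough.

## 5 Summary and Future Work

For almost every design, one internal point mass gives exact control of the ball's whole state in any prescribed time, provided that accelerations and contact forces are unconstrained. The fixed-time problem of [1] is then feasible and has a minimizer.

The set $\mathcal E$ is not determined explicitly, so the theorem does not certify a particular symmetric design. For instance, a homogeneous shell with a single mass violates (G1). Natural next problems are to classify the exceptional designs, to decide whether (4.1) is solvable for all final data, and to describe the states that can be connected inside a fixed friction cone.

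## References

1. V. Putkaradze and S. Rogers, On the optimal control of a rolling ball robot actuated by internal point masses, arXiv:1708.03829.
2. V. Putkaradze and S. Rogers, On the dynamics of a rolling ball actuated by internal point masses, *Meccanica* 53 (2018).
3. V. Putkaradze and S. Rogers, On the normal force and static friction acting on a rolling ball actuated by internal point masses, arXiv:1810.04010.
4. V. Putkaradze and S. Rogers, Numerical simulations of a rolling ball robot actuated by internal point masses, arXiv:1904.13027.
5. J. Wang and M. Rubenstein, Rollbot: a spherical robot driven by a single actuator, arXiv:2404.05120.
6. J. Wang, C. Yu, S. Kriegman, and M. Rubenstein, Rollbot 2: agile locomotion by a single-actuator spherical robot, arXiv:2610.24129.
7. J. Shen, D. A. Schneider, and A. M. Bloch, Controllability and motion planning of a multibody Chaplygin's sphere and Chaplygin's top, *Int. J. Robust Nonlinear Control* 18 (2008).
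8. A. V. Borisov, A. A. Kilin, and I. S. Mamaev, How to control Chaplygin's sphere using rotors, *Regul. Chaotic Dyn.* 17 (2012).
9. S. Gajbhiye and R. N. Banavar, Geometric modeling and local controllability of a spherical mobile robot actuated by an internal pendulum, *Int. J. Robust Nonlinear Control* 26 (2016).
10. T. Ohsawa, Geometric kinematic control of a spherical rolling robot, arXiv:1808.10106.
11. C. Y. Xu, J. Yan, K. Lum, and J. K. Yim, Steerable rolling of a 1-DoF robot using an internal pendulum, arXiv:2504.11748.
12. A. D. Lewis, Local configuration controllability for a class of mechanical systems with a single input, *Proc. European Control Conference* (1997).
13. A. V. Borisov, A. O. Kazakov, and I. R. Sataev, The reversal and chaotic attractor in the nonholonomic model of Chaplygin's top, *Regul. Chaotic Dyn.* 19 (2014).
14. A. Bressan and F. Rampazzo, Moving constraints as stabilizing controls in classical mechanics, arXiv:0804.0398.
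15. A. Bressan, K. Han, and F. Rampazzo, On the control of non holonomic systems by active constraints, arXiv:1208.4335.
16. A. V. Borisov and I. S. Mamaev, The rolling motion of a rigid body on a plane and a sphere. Hierarchy of dynamics, *Regul. Chaotic Dyn.* 7 (2002).
17. V. Jurdjevic and J. P. Quinn, Controllability and stability, *J. Differential Equations* 28 (1978).
18. J.-M. Coron, *Control and Nonlinearity*, AMS, 2007.
19. L. Rifford and E. Trélat, Morse–Sard type results in sub-Riemannian geometry, *Math. Ann.* 332 (2005).
20. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

## Appendix A Calculations for the Controlled Motion

Each condition imposed in the appendices is shown to hold for almost all design data. The condition for Lemma 3(a) is open. The others are semialgebraic, and a semialgebraic null set has null closure. So all the exceptions lie in one closed null set $\mathcal E$. None of the conditions depends on $m$, since $B$ is proportional to $m^2$ and the linearized input is proportional to $m$.

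### A.1 Variation of the First Integral

Define $F$ for each $\theta_1$ using $I(\theta)$ and $\rho(\theta)$. Then $\dot F$ is a polynomial in $w$ without constant term. For any quantity $X$, let $[X]$ denote the coefficient of $w$ in $\dot X$. Below, $\Omega$, $\dot\Omega$, and $\dot\sigma$ refer to the locked motion, and $\sigma_1=\sigma\times\Omega_1$.

First,
$$[M|s|^2]=2Ms\cdot\sigma_1+2ms\cdot\tau .$$
Next, (2.2) and the identity $\sigma_1\cdot\Omega+\dot\sigma\cdot\Omega_1=0$ give
$$[|K|^2]=2M\big\{2E\,s\cdot\sigma_1+(s\cdot\dot\sigma)K\cdot\Omega_1\big\}+2m\tau\cdot(K\times\dot\sigma).$$
In this formula,
$$K\cdot\Omega_1=-m\tau\cdot\big(\Omega\times(\sigma+\zeta)\big),\qquad K\times\dot\sigma=2E\sigma-(K\cdot\sigma)\Omega .$$

The kinetic energy is $E$ plus a multiple of $w^2$. Its rate of change is the power of the actuator, namely $mw\tau$ dotted with the acceleration of the mass. Hence
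$$[E]=m\tau\cdot\big\{\dot\Omega\times(\sigma+\zeta)+\Omega\times(\Omega\times\zeta)\big\}.$$
Combining these,
$$[F]=\frac{[|K|^2]}{2E}-\frac DE[E]-[M|s|^2]=-\frac mE\,\tau\cdot G-2m\rho\cdot\tau .$$
Put $w=\epsilon\dot\varphi$ and integrate by parts to obtain (3.3).

### A.2 Linearization along the Special Motions

**The inputs.** Write $K=I\Omega+h+s\times P$, where $P=M(\Omega\times s+\dot\rho)$ and $h$ is the relative angular momentum of the masses about the center of mass. With $\eta=\zeta-\rho$, the variation $\delta\theta_1=\varphi$ enters the linearized equations through
$$\delta\rho=\varphi\,m\tau/M,\qquad\delta I=\varphi\,m\big(2(\eta\cdot\tau)\mathrm{Id}-\eta\tau^{\mathsf T}-\tau\eta^{\mathsf T}\big),\qquad\delta h=\dot\varphi\,m\,\eta\times\tau .$$
This input is linear in $(\tau,\eta\tau^{\mathsf T})$, and these pairs span $\mathbb R^3\oplus\mathbb R^{3\times3}$.

Fix $\pi$, and consider the *combined* linear system that has the inputs of all pairs $(\zeta,\tau)$. It admits $\delta\rho=\delta h=0$ with an arbitrary symmetric $\delta I(t)$. Since $\Omega\ne0$, such inputs prescribe $\delta\Omega(t)$ arbitrarily. If a fixed real or complex covector does not annihilate the reachable subspace of the combined system, then it does not annihilate that of the single input $(\zeta,\tau)$ for almost every $(\zeta,\tau)$. This is because the pairing is polynomial in $(\zeta,\tau)$.

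**Proof of Lemma 3(a).** The combined system along $Z^j_\pm$ is first shown to be controllable in $(\Lambda,K)$. Put $k=\Lambda K$, $\omega=\Lambda\Omega$, and $\ell=M\rho\cdot\sigma$. When $\delta\rho=\delta h=0$, equation (2.3) still holds and reads $\dot k=\dot\ell\,\omega$. Regard $\omega$ as the control. A variation $\delta\Lambda=\widehat\psi\Lambda$ has $\delta\omega=\dot\psi+\psi\times\omega$.

Suppose that a covector annihilates the reachable subspace, and let $\upsilon$ be its $k$-component. For compactly supported $\psi$,
$$0=\int\Big\{-\delta\ell\;\upsilon\cdot\dot\omega+\dot\ell\;\upsilon\cdot(\dot\psi+\psi\times\omega)\Big\}dt .$$
Thus $\ddot\ell\,\upsilon$ equals a sum of terms that contain $\dot\omega$ or $\dot\ell$ as a factor.

On $Z^j_\pm$, (G1) makes $\ell$ a nonconstant sinusoid of the rotation angle. At its extrema $\dot\ell=0$ and $\ddot\ell\ne0$. There also $\dot\omega=0$, because $\omega$ has a fixed direction, $|\omega|^2=2E/D$, and $\dot D=2\dot\ell$. So $\upsilon=0$. The final value of $\psi$ is arbitrary, so the covector vanishes.

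Next consider the monodromy on the three-dimensional space transverse to $Z^j_\pm$ in $\mathcal X$. It depends analytically on $(M,I_1,I_2,I_3,\rho)$ up to $M=0$. At $M=0$, (2.3) consists of Euler's and Poisson's equations. The multipliers are then
$$1,\qquad\exp\Big(\pm2\pi\sqrt{(I_l-I_j)(I_j-I_k)/(I_kI_l)}\Big),\qquad\{j,k,l\}=\{1,2,3\}.$$
These are distinct for generic $I$. Hence the monodromy has simple eigenvalues for almost every $\pi$.

For a single input, the transverse subspace reachable in three periods is invariant under the monodromy. If it were proper, one of the three left eigenvectors would annihilate it. For almost every $(\zeta,\tau)$, none does. Varying the final waiting time supplies the direction along the orbit. ∎

**Proof of Lemma 3(b).** At a steady spin, $\dot\sigma=0$ and $P$ is horizontal. The variation of $\Lambda\dot\sigma$ is horizontal too. So $\dot k=\Lambda(\dot\sigma\times P)$ shows that the horizontal part of $\delta k$ is conserved under every linearized input. The subspace reachable by such inputs therefore lies in the tangent plane $W$ to the surface $\{K\parallel\Gamma\}\subset\mathcal X$. The plane $W$ has coordinate $\delta\Gamma$. The combined system reaches all of $W$, since $\delta\Omega$ is arbitrary.

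Up to a nonzero factor, the linearized dynamics on $W$ is the derivative of $\Gamma\times J^{-1}\Gamma$, namely
$$\delta\Gamma\mapsto D^{-1}\,\Gamma\times\big\{(D+Mr\,s\cdot\Gamma)J^{-1}\delta\Gamma-\delta\Gamma\big\}.$$
This map is a symmetric map followed by a quarter turn, so it is traceless. It is nonzero by (G2). It therefore has at most two left eigenvectors up to scale. As above, almost every single input reaches all of $W$, at each of the finitely many spins.

For the remaining directions, note that
$$B\times\Gamma=-(P_1\cdot\Gamma)\,\sigma\times\Omega_1 .$$
Neither factor vanishes identically as a polynomial in $(\zeta,\tau)$; for the first, take $\tau=\sigma+\zeta$. So, generically, a kick changes the horizontal part of $k$ by a nonzero vector that turns with the ball. Three kicks separated by one third of a turn positively span the horizontal plane.

Combining two variations of $\theta_1$ with these kicks gives a smooth endpoint map on $\mathbb R^2\times[0,\infty)^3$ near the origin. Its derivative maps this cone onto the tangent space of $\mathcal X$. By the open mapping theorem for convex cones, its image contains a neighborhood of the spin. ∎

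### A.3 Zeros of the Kick

**Proof of Lemma 3(c).** Fix $\pi$ and $\Gamma$. The pairs $(\zeta,[\tau])\in\mathbb R^3\times\mathbb{RP}^2$ with $B(\Gamma)=0$ form a set of dimension at most 3, as follows.

If $\Omega_1=0$, then $\tau\parallel\sigma+\zeta$, which is a three-dimensional set. Otherwise scale $\tau$ so that $|\Omega_1|=1$. The definition of $\Omega_1$ requires $\tau\perp J\Omega_1$ and confines $\zeta$ to a line. It remains to see that the pairs $(\Omega_1,\tau)$ form a set of dimension at most 2.

This is clear when $\Omega_1=\pm\Gamma$. Otherwise $B=0$ gives $P_1=\lambda\,\sigma\times\Omega_1$ for some real $\lambda$, so
$$m\tau=(\lambda\sigma+Ms)\times\Omega_1 .$$
The three parameters $(\Omega_1,\lambda)$ must satisfy $J\Omega_1\cdot((\lambda\sigma+Ms)\times\Omega_1)=0$. By (G2), the coefficient of $\lambda$ in this equation is not identically zero. This proves the bound.

It follows that for almost every $(\zeta,\tau)$ the zeros of $B$ on $S^2$ are finite in number. They also avoid the set $\det(I\Gamma,\Gamma,\rho)=0$, which has dimension at most 1 by (G1).

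A locked motion with $B\equiv0$ must then have constant $\Gamma$, so that $\Omega=\omega\Gamma$ for a scalar $\omega$. Equation (2.2) gives $\dot\omega=0$ and
$$\omega^2J\Gamma\times\Gamma+Mg\,\Gamma\times\rho=0 .$$
Since $g>0$, the vectors $J\Gamma,\Gamma,\rho$ are dependent. Hence so are $I\Gamma,\Gamma,\rho$, a contradiction. ∎

## Appendix B Singular Motions in Complex Coordinates

This appendix proves Lemma 3(d) by a dimension count. The needed bounds follow by specializing to Euler's top. Subscripts on $\Omega,\zeta,\tau$ now denote components.

**Notation.** Allow $\pi$, $\sigma$, and $\Omega$ to be complex, with bilinear dot products, and read $|K|^2$ as $K\cdot K$. Let $X$ be the irreducible variety of points $(\sigma,[\Omega],\pi)$ with $\sigma\cdot\sigma=r^2$, $[\Omega]\in\mathbb P^2$, and $\det J\neq0$. Its fibers $X(\pi)$ have dimension 4.

By (3.2), $2EG=A\zeta+C$, where
$$A=|K|^2\big(\widehat{\dot\Omega}+\widehat\Omega^2\big)+2EM(s\cdot\dot\sigma)\widehat\Omega,$$
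$$C=\big(|K|^2\dot\Omega+2EM(s\cdot\dot\sigma)\Omega\big)\times\sigma+2E(K\cdot\sigma)\Omega .$$
Both are regular functions of $(\sigma,\Omega,\pi)$, homogeneous in $\Omega$. Introduce the bilinear form
$$\Phi=\tau\cdot(A\zeta+\zeta_\infty C),\qquad([\zeta:\zeta_\infty],[\tau])\in\mathbb P^3\times\mathbb P^2 .$$

For $p\in X$, let $\mathcal W(p)$ be the span of the time derivatives of $\Phi$ of all positive orders along (2.3). Let $\mathcal N(p)\subset\mathbb P^3\times\mathbb P^2$ be their common zero set. It consists of the pairs for which $\Phi$ is constant along the solution through $p$. The sets
$$X_d=\{p:\dim\mathcal N(p)\ge d\}$$
are invariant under (2.3). They are Zariski closed, by upper semicontinuity of fiber dimension for projective maps.

### B.1 The Euler Limit

Take $M=0$ and $I=\mathrm{diag}(3,4,5)$. Then $\dot\Omega_i=\kappa_i\Omega_j\Omega_k$, with $(\kappa_1,\kappa_2,\kappa_3)=(-\frac13,\frac12,-\frac15)$, and
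$$\tau\cdot A\zeta=|K|^2\big\{\dot\Omega\cdot(\zeta\times\tau)+(\Omega\cdot\zeta)(\Omega\cdot\tau)-|\Omega|^2\zeta\cdot\tau\big\}.\tag{B.1}$$
Seven curves in the plane of $[\Omega]$ are distinguished. These are the conic $|K|^2=0$ and the six lines $|K|^2=2EI_j$, two for each $j$.

Off the six lines, the solution $\Omega(t)$ is Zariski dense in a smooth elliptic quartic. The only quadrics containing this quartic belong to the pencil given by $E$ and $|K|^2$.

**Claim 1.** *Off the seven curves, $\dim\mathcal N\le1$.*

The functions $1,\Omega_1^2,\Omega_2\Omega_3,\Omega_3\Omega_1,\Omega_1\Omega_2$ are independent on the quartic. So (B.1) is constant only if
$$\zeta_2\tau_3+2\zeta_3\tau_2=3\zeta_3\tau_1+\zeta_1\tau_3=2\zeta_1\tau_2+3\zeta_2\tau_1=0,$$
$$\tfrac3{10}\zeta_1\tau_1-\tfrac8{15}\zeta_2\tau_2+\tfrac16\zeta_3\tau_3=0 .$$

With $\tilde\tau=(3\tau_1,2\tau_2,\tau_3)$, the first three equations say that the quadratic form $v\mapsto(\zeta\cdot v)(\tilde\tau\cdot v)$ is diagonal. Its rank is at most 2, so one variable $v_k$ is absent. Then $\zeta_k=\tilde\tau_k=0$ and $(\tilde\tau_i,\tilde\tau_j)\parallel(\zeta_i,-\zeta_j)$. The last equation leaves finitely many values of $[\zeta_i:\zeta_j]$. Thus $\mathcal N$ meets the hyperplane $\zeta_\infty=0$ in a finite set, which proves the claim.

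**Claim 2.** *Each of the six lines contains a point $[\Omega]$ at which $\dim\mathcal N\le2$ for some $\sigma$.*

The line is spanned by $\mathbf E_j$ and a vector $\mathbf n\perp\mathbf E_j$. Its equation shows that $\mathbf n$ is not isotropic, so normalize $\mathbf n\cdot\mathbf n=1$. In the frame $(\mathbf n,\mathbf E_j,\mathbf n\times\mathbf E_j)$,
$$\Omega=(u,v,0),\qquad K=c\,\big(u,(1+\kappa^2)v,-\kappa u\big),\qquad\dot u=\kappa uv,\quad\dot v=-\lambda u^2,$$
where $c$, $\kappa$, and $1+\kappa^2$ are nonzero and $\lambda=\kappa/(1+\kappa^2)$.

Choose a point with $u\ne0$ and $E\neq0$. Its solution is Zariski dense in the smooth conic $u^2+(1+\kappa^2)v^2=2E/c$. Choose $\sigma$ parallel to $K$, a relation that persists in time. Then $C$ is a nonzero constant multiple of
$$\frac{\dot\Omega\times K+2E\Omega}{c}=\begin{pmatrix}(1+\kappa\lambda)u^3+(1+\kappa^2)uv^2\\(1+\kappa^2)(u^2v+v^3)\\\lambda u^3+\kappa(1+\kappa^2)uv^2\end{pmatrix}.$$
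These cubics are independent, because $\kappa(1+\kappa\lambda)-\lambda=2\kappa^3/(1+\kappa^2)\ne0$. They are odd in $\Omega$, while $A$ is even. So $\Phi$ can be constant only when $\zeta_\infty=0$.

In (B.1), eliminate $v^2$. Up to the factor $|K|^2$, the coefficient of $uv$ is the irreducible form
$$\zeta_2(\tau_1+\kappa\tau_3)+\tau_2(\zeta_1-\kappa\zeta_3).$$
The coefficient of $u^2$ contains $-\zeta_2\tau_2$, so it is not a multiple of this form. Their common zero set in $\mathbb P^2\times\mathbb P^2$ has dimension 2. This proves the claim.

**Claim 3.** *For some $\sigma$ and $\rho$, a point of the conic $|K|^2=0$ is not a limit of points of $X_3$ with $M\ne0$.*

Take $[\Omega]$ on the conic and off the lines, so that $E\ne0$. Take $\rho=\mathbf E_1$. Along the solution, put
$$\mathcal L=\mathrm{span}(1,\Omega_1,\Omega_2,\Omega_3),\qquad\mathcal Q=\mathrm{span}(\Omega_i\Omega_j).$$
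These spaces have dimensions 4 and 5. For a solution $\chi$ of $\dot\chi=\chi\times\Omega$, consider the condition
$$\dim(d\mathcal Q+\mathcal L)\ge8\quad\text{for every }d=f_0+f_1\,\rho\cdot\chi,\quad[f_0:f_1]\in\mathbb P^1.\tag{B.2}$$

This condition holds for $\chi=K$. Indeed, each $\Omega_i$ has a simple pole at each of the quartic's four points at infinity. Suppose that $Q\in\mathcal Q$ and $dQ\in\mathcal L$. If $f_1\neq0$, then $Q$ has no poles. If $f_1=0$, then $Q$ is an even element of $\mathcal L$. In both cases $Q$ is constant, so $d\mathcal Q\cap\mathcal L$ has dimension at most 1.

Condition (B.2) is open in $\chi(0)$, by compactness of $\mathbb P^1$, and it is invariant under scaling of $\chi$. It therefore holds for some $\chi=\sigma$ with $\sigma\cdot\sigma=r^2$ and $K\cdot\sigma\ne0$.

Let points $p_\nu$ with $M_\nu\ne0$ tend to the point just chosen. Along their solutions,
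$$D_\nu=F_\nu+M_\nu|s_\nu|^2=c_\nu\big(f_{0\nu}+f_{1\nu}\,\rho_\nu\cdot\sigma_\nu\big),$$
where $(f_{0\nu},f_{1\nu})$ is a constant unit vector and $0\ne c_\nu\to0$. Along a subsequence, $D_\nu/c_\nu$ tends to a function $d$ as in (B.2). By (3.2), $G_\nu=c_\nu A_\nu\zeta+C_\nu$, where
$$A_\nu\to A_\infty=d\big(\widehat{\dot\Omega}+\widehat\Omega^2\big)+\tfrac12\dot d\,\widehat\Omega,\qquad C_\nu\to(K\cdot\sigma)\Omega .$$

Apply to $\Phi_\nu$ finite linear combinations of time derivatives of positive order at $t=0$. Two kinds of combinations are used.

- Combinations dual to $\Omega_1,\Omega_2,\Omega_3$ give elements of $\mathcal W(p_\nu)$ that tend to nonzero multiples of $\zeta_\infty\tau_1,\zeta_\infty\tau_2,\zeta_\infty\tau_3$.
- A combination $\ell$ that annihilates $\mathcal L$ can be corrected by $o(1)$ so that it annihilates $C_\nu$. After division by $2E_\nu c_\nu$, it gives elements of $\mathcal W(p_\nu)$ that tend to $\tau\cdot\ell(A_\infty)\zeta$.

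The symmetric part of $\ell(A_\infty)$ is $\ell(d\widehat\Omega^2)$. The entries of $\widehat\Omega^2$ span $\mathcal Q$, so by (B.2) these matrices span at least four dimensions. Bilinear forms on $\mathbb C^3\times\mathbb C^3$ with a common factor span at most three.

The limiting forms therefore force $\zeta_\infty=0$ and have no common factor on that hyperplane. Their zero set has dimension at most 2. By semicontinuity, $p_\nu\notin X_3$ for large $\nu$ in the subsequence. This proves the claim.

### B.2 The Dimension Count

**Bounds for generic $\pi$.** Claim 1 shows that $X_2\ne X$. Suppose that $X_3$ has an irreducible component $\mathcal H$ of codimension 1 that projects dominantly to the space of $\pi$. This component is invariant under (2.3).

The projection of $\mathcal H$ to the space of $(\sigma,\pi)$ is onto. Otherwise $\mathcal H$ would be the product of a hypersurface with $\mathbb P^2$. Since $\dot\sigma=\sigma\times\Omega$ takes every tangent value, invariance would then make $\mathcal H$ a union of fibers $X(\pi)$, contrary to dominance. Hence $\mathcal H$ contains a curve in every plane $\{(\sigma,\pi)\}\times\mathbb P^2$.

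In the Euler limit, Claim 1 shows that this curve is one of the seven. The space of $(\sigma,\rho)$ is irreducible, so one of the seven lies in $\mathcal H$ for all $(\sigma,\rho)$. Claim 2 excludes the lines. Claim 3 excludes the conic, because $\mathcal H$ is the closure of its part with $M\ne0$. This is a contradiction.

Therefore, for $\pi$ outside a proper algebraic set,
$$\dim X_2(\pi)\le3,\qquad\dim X_3(\pi)\le2 .\tag{B.3}$$

**Proof of Lemma 3(d).** Fix a real $\pi$ that satisfies (B.3). Consider the semialgebraic set of real triples $(p,\zeta,[\tau])$ such that $p\notin X_4$ and the solution through $p$ is singular for $(\zeta,\tau)$. Splitting according to $\dim\mathcal N(p)$ bounds its dimension by
$$\max(4+1,\ 3+2,\ 2+3)=5 .$$
Equilibria in $\mathcal X$ belong to $X_4$, so every nonempty fiber over $(\zeta,[\tau])$ contains a nonconstant orbit. The projection to the five-dimensional space of $(\zeta,[\tau])$ thus has dimension at most 4. For almost every $(\zeta,\tau)$, all singular solutions lie in $X_4$.

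It remains to examine a real solution in $X_4$. Either $\dim\mathcal W\le1$, or the forms in $\mathcal W$ have a common real linear factor. In terms of $y=\sqrt D\,\Omega$,
$$A=2E\big(\sqrt D\;\widehat{\dot y}+\widehat y^{\,2}\big).$$

If there is a common linear factor, then $\tau\cdot A\tau=-2E|y\times\tau|^2$ is constant in time for every $\tau$ in some plane. This restricted quadratic form determines $y$ up to finitely many choices. So $y$ is constant.

If $\dim\mathcal W\le1$, then $A$ moves on an affine line, and hence so does $yy^{\mathsf T}$. Among three such matrices on a line, one is a convex combination of the other two, which forces the three vectors to be parallel. So either $y$ is constant, or $y=f\mathbf n$ for a fixed unit vector $\mathbf n$, with
$$\sqrt D\,\dot f=c_1f^2+c_2$$
for constants $c_1,c_2$. In the latter case $f$ is monotone and bounded, so it converges. Thus $y$ is constant on the $\omega$-limit set of the solution. ∎
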